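# Gauging Markov Chains: Non-negative Gauges, Coexisting Phases and Abelian Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

A gauge (holographic) transformation changes the factors of a graphical model but not its partition function. If the new factors are non-negative, they define a new distribution, which can be much easier to sample. For the Ising ferromagnet this removes an exponential bottleneck. We ask when that can happen. We consider pairwise models on $d$-regular bipartite graphs, $d\ge3$, with a strictly positive invertible interaction whose Bethe maximizers (phases) are stable and distinguish the states. We prove a theorem of Perron–Frobenius type: a non-negative gauge either identifies two phases exactly or keeps them uniformly apart on every edge, and it can identify all phases only if an abelian symmetry group permutes them transitively. Without such a group, local Markov chains on a random regular bipartite graph mix exponentially slowly in all non-negative gauges simultaneously. The gauges may be complex, of any dimension and tailored to the instance, and worm-type chains are covered. The criterion is sharp for binary models and for low-temperature ferromagnets with a transitive symmetry group.

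## 1 Introduction

Markov chain Monte Carlo (MCMC) and variational inference are the two main ways to approximate the partition function of a graphical model (GM). Both depend on how the GM is written. Gauge transformations (GT) [6], or holographic transformations [18], give a continuum of representations with the same partition function. Ahn, Chertkov and Shin [1] proposed searching, for each instance, over the gauges that keep all factors non-negative, and obtained improved lower bounds. Every such gauge also defines a probability distribution on which MCMC can be run. Sampling a gauge transformed series was the aim of their earlier work [2].

The gain can be exponential. At low temperature the zero-field Ising ferromagnet has two phases, and local spin dynamics can be trapped in either one. The Hadamard gauge turns the model into a distribution on even subgraphs, in which the two phases coincide. This representation underlies the algorithm of Jerrum and Sinclair [13], and the worm chain [17] on it mixes rapidly on every connected graph [7]. The combination of GT and MCMC has since been used for eight-vertex models [5] and ferromagnetic two-spin systems [8].

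A separate line of work derives slow mixing from phase coexistence [9, 11, 16]. Such results concern one representation at a time, and the Ising example shows that they need not survive a change of gauge. To our knowledge, they leave open whether a well-chosen gauge could also repair the Potts model at its transition, or an attractive Ising model with fields of both signs.

**Contribution.** We give an obstruction that holds in all non-negative gauges. The setting is a pairwise GM on a regular bipartite graph, under assumptions (A1)–(A3) below.

- On any connected such graph, a non-negative gauge can identify all phases only if an abelian group of symmetries acts transitively on them (Theorem 1).
- If there is no such group, then on a typical random graph every local chain in every non-negative gauge is exponentially slow (Theorem 2). This applies to both models just mentioned.
- For binary models, and for low-temperature ferromagnets with a transitive symmetry group, a rapidly mixing local chain exists in some gauge exactly when there is such a group (Theorem 3).

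The main idea is that a gauge lifts to all graph covers. Averaging over covers shows that the transformed belief propagation (BP) messages of the phases have non-negative mixed moments. We then argue as Wielandt [20] did for the peripheral eigenvalues of a non-negative matrix. The counting in covers follows Vontobel [19], and the moment analysis of random graphs follows Galanis, Štefankovič and Vigoda [9].

## 2 Preliminaries

### 2.1 Graphical model

Fix $q\ge2$, $d\ge3$ and a $q\times q$ interaction matrix $K$. On a $d$-regular bipartite graph $G=(V,E)$ with sides $L,R$ of size $n$, let

$$\mathrm{wt}(x)=\prod_{uv\in E,\ u\in L}K(x_u,x_v),\qquad Z=\sum_{x\in[q]^V}\mathrm{wt}(x).$$

An external field on either side can be absorbed into $K$. A *symmetry* is a pair of permutation matrices $(P,P')$ with $PKP'^{\top}=K$. Symmetries form a group $\mathrm{Aut}(K)$.

The random graph $\mathbb G_n$ is the union of $d$ independent uniform perfect matchings between $L$ and $R$, conditioned to be simple. "With high probability" (whp) refers to $\mathbb G_n$ as $n\to\infty$. We use two standard facts. The conditioning event has probability bounded away from zero. Also, for some $h=h(d)>0$, whp every set $U$ of at most $n$ vertices has at least $h|U|$ boundary edges.

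### 2.2 Belief propagation and phases

Products and powers of vectors are taken entrywise, and $\langle a,b\rangle=\sum_sa(s)b(s)$ without conjugation. For distributions $\pi_L,\pi_R$ on $[q]$ put

$$\Psi(\pi_L,\pi_R)=\langle\pi_L^{1-1/d},K\pi_R^{1-1/d}\rangle,$$

and scale $K$ so that $\max\Psi=1$. A *phase* is a maximizer $(\pi_L^j,\pi_R^j)$. Phases correspond to the global maximizers of the Bethe approximation (Appendix A). Write $\mu=\pi^{1/d}$ and $\nu=\mu^{d-1}$. For strictly positive $K$, the equality case of Hölder's inequality gives the BP equations

$$K\nu_R^j=\mu_L^j,\qquad K^\top\nu_L^j=\mu_R^j.\tag{1}$$

So phases are strictly positive, and either side determines the other. The edge belief of phase $j$ is $b^j(s,t)=\nu_L^j(s)K(s,t)\nu_R^j(t)$. Its maximal correlation $\theta_j$ is the second singular value of the matrix $b^j(s,t)/\sqrt{\pi_L^j(s)\pi_R^j(t)}$. We assume:

- **(A1)** $K$ is strictly positive and invertible.
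- **(A2)** Every phase is *stable*: $(d-1)\theta_j<1$.
- **(A3)** The phases *distinguish the states*: for $s\neq s'$, the ratio $\pi_L^j(s)/\pi_L^j(s')$ is not constant in $j$.

Condition (A2) is the usual linear stability of BP. By a second-order expansion it is equivalent to negative definiteness of the Hessian of $\Psi$. Hence the number $k$ of phases is finite, and $k\geq2$ by (A3). The numbers $\rho_{ij}=\langle\nu_L^i,K\nu_R^j\rangle$ lie in $(0,1]$ and equal $1$ only for $i=j$. Put $\rho=\max_{i\ne j}\rho_{ij}<1$.

For a vertex $v$, let $\pi_v^j,\mu_v^j,\nu_v^j$ be the vectors of its side. Let $K_v=K$ for $v\in L$ and $K_v=K^\top$ for $v\in R$.

### 2.3 Gauge transformation

A *gauge* assigns to each edge $e=vv'$ a finite label set $Y_e$ and vectors $u_{v,e}(y),u_{v',e}(y)\in\mathbb C^q$ with

$$K_v=\sum_{y\in Y_e}u_{v,e}(y)\,u_{v',e}(y)^\top.\tag{2}$$

Substituting (2) into $Z$ gives a Forney-style GM,

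$$Z=\sum_y\prod_{v\in V}f_v(y_v),\qquad f_v(y_v)=\sum_{s\in[q]}\prod_{e\ni v}u_{v,e}(y_e)(s),$$

where $y_v=(y_e)_{e\ni v}$. The gauge is *non-negative* if all $f_v\ge0$. It is *real* if all its vectors are real.

This includes the gauges that are feasible in [1]. There the Forney-style graph has an equality factor at each vertex and a factor $K$ on each edge. Take $y_e$ to be the pair of transformed variables next to that factor, and absorb its transformed, non-negative value into one of the two vectors.

The messages and beliefs of phase $j$ in the new variables are

$$\alpha_{v,e}^j(y)=\langle u_{v,e}(y),\nu_v^j\rangle,\qquad \beta_{v,e}^j=\alpha_{v',e}^j,\qquad B_e^j=\alpha_{v,e}^j\beta_{v,e}^j.$$

A priori these are complex. The gauge *merges* phases $i$ and $j$ if $B_e^i=B_e^j$ for all $e$.

### 2.4 Local Markov chains

Transformed factors often have zeros, which worm chains cross by allowing a few defects. Let $y_S$ denote the labels of the edges meeting $S\subseteq V$. A *defect ensemble* has weights

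$$W(S,y)=\zeta(S,y_S)\prod_{v\notin S}f_v(y_v),\qquad \zeta\ge0,\quad\zeta(\emptyset)=1.$$

Its *activity* is

$$\sum_{S,\,y_S}\zeta(S,y_S)\prod_{v\notin S}\ \prod_{e\ni v,\ e\cap S\neq\emptyset}\|u_{v,e}(y_e)\|_\infty.$$

A Markov chain is *$\delta$-local* if each step changes at most $\delta n$ labels, and its stationary law is proportional to a defect ensemble supported on $|S|\le\delta n$ with activity at most $e^{\delta n}$. Reversibility is not required. For large $n$ this covers single-site and small-block dynamics in any gauge. It also covers worm chains with boundedly many defects, when the gauge and the defect weights are polynomially bounded.

## 3 Non-negative gauges and mixing times

### 3.1 Rigidity of phases

Our first result needs no randomness in the graph.

**Theorem 1.** *Assume (A1)–(A3). Every non-negative gauge on a connected $d$-regular bipartite graph has the following properties.*

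1. *Each $B_e^j$ is a probability distribution.*
2. *If phases $i,j$ are not merged, then $\|B_e^i-B_e^j\|_{\rm TV}\ge1-\rho$ on every edge.*
3. *On every edge, $\sum_y\|u_{v,e}(y)\|_\infty\|u_{v',e}(y)\|_\infty\le\Lambda_0$, where $\Lambda_0$ depends only on $K$ and $d$.*
4. *If all phases are merged, then an abelian subgroup of $\mathrm{Aut}(K)$ acts transitively on them. For a real gauge it can be taken to be an elementary abelian $2$-group.*

Part 3 says that non-negativity alone limits the cancellation in (2). It is the reason we need no assumption on the dimension or conditioning of the gauge.

### 3.2 Slow mixing in every gauge

**Theorem 2.** *Assume (A1)–(A3), and suppose that no abelian subgroup of $\mathrm{Aut}(K)$ acts transitively on the phases. There are $c,\delta>0$, depending only on $K$ and $d$, such that whp the following holds. In every non-negative gauge on $\mathbb G_n$, every $\delta$-local chain has mixing time at least $e^{cn}$.*

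*For real gauges, it suffices that no elementary abelian $2$-subgroup acts transitively.*

The gauge may be chosen after seeing the graph, with unlimited computation.

### 3.3 Sharpness

Call $K$ *obstructed* if the conclusion of Theorem 2 holds for all complex gauges. Call it *curable* if whp some non-negative gauge has a chain with polynomial mixing time that changes one label per step and uses at most two defects, with polynomial activity. These two properties exclude each other.

**Theorem 3.**

*(a) Let $q=2$, and let $K$ be strictly positive with at least two phases, all stable. If $K$ is a zero-field Ising interaction, that is, $K_{11}=K_{22}$ and $K_{12}=K_{21}$, then it is curable. Otherwise it is obstructed.*

*(b) There is $\varepsilon_0=\varepsilon_0(q,d)>0$ with the following property. Up to scaling, let $K$ be symmetric with unit diagonal and off-diagonal entries in $(0,\varepsilon_0]$, and let $\mathrm{Aut}(K)$ act transitively on the states. If $K(s,t)=\kappa(s-t)$ for some abelian group structure on $[q]$, then $K$ is curable. Otherwise it is obstructed.*

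The curable case of (a) is the theorem of [7]. All other statements are proved in the appendices.

## 4 Examples

**Ising model with a field.** Take the antiferromagnetic Ising model with a non-zero uniform field, strictly inside the non-uniqueness region of the $d$-regular tree. It has exactly two phases, both stable [10]. By Theorem 3(a) it is obstructed. Flipping the spins in $R$ turns it into an attractive model with opposite fields on the two sides. In this regime, approximating $Z$ on bipartite graphs is #BIS-hard, and zero field is an exception to that result too [4]. Our obstruction needs no complexity assumption.

**Potts model.** Let $q\ge3$, and let $K$ have diagonal entries $B$ and all other entries $1$. Put $B_o=(q-2)/((q-1)^{1-2/d}-1)$. For $B>1$ the matrix is positive definite, so Cauchy–Schwarz gives $\pi_L=\pi_R$ in every phase. By [11], for $B>B_o$ there are $q$ phases, each favouring one colour. At $B=B_o$ there is also the uniform phase. All are stable, and the ordered phases give (A3).

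No symmetry moves the uniform phase, so the model is obstructed at $B_o$. For $B>B_o$, all real gauges are slow if $q$ is not a power of $2$. Thus for the three-state model at low temperature no real gauge helps, while a complex one does by Theorem 3(b).

**Symmetry alone is not enough.** Let the states be the vertices of the Petersen graph, and let $K(s,t)=\varepsilon^{\mathrm{dist}(s,t)}$ with $\varepsilon$ small. The symmetry group $S_5$ is transitive on the ten states, but its abelian subgroups have order at most $6$. The model is obstructed.

## 5 Conclusion and future research

Under (A1)–(A3), a non-negative gauge can remove the bottleneck between coexisting phases on random regular bipartite graphs only through an abelian symmetry. This limits a method and is not a hardness result. On expanders one can often treat the phases separately [12], and cluster algorithms with macroscopic moves are not $\delta$-local. We proved a converse only in the two cases of Theorem 3. Hard constraints, and mixing bounds on lattices, remain to be treated.

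## A Counting in random covers

This appendix collects standard arguments [9, 19] in the form we need.

Fix a connected $d$-regular bipartite multigraph $G$. A random $M$-cover $H$ has $M$ lifts of each vertex, joined by an independent uniform matching over each edge. The *type* $b$ of a configuration on $H$ consists of its empirical laws $b_v,b_e$ over the vertices and edges of $G$. The expected total weight of type $b$ is

$$\prod_v\binom{M}{Mb_v}^{1-d}\prod_e\binom M{Mb_e}\prod_{s,t}K(s,t)^{Mb_e(s,t)}=e^{M\Phi(b)+O(\log M)}.\tag{3}$$

Here $\Phi$ is the Bethe functional. Distributing the vertex entropies over the edges gives

$$\Phi(b)=\sum_{e=uv,\ u\in L}\Big[\log\Psi(b_u,b_v)-\mathrm{KL}(b_e\|\tilde b_e)\Big],\qquad \tilde b_e(s,t)\propto b_u(s)^{1-1/d}K(s,t)\,b_v(t)^{1-1/d}.$$

So $\Phi\le0$. By connectivity, equality holds exactly when all $b_e$ equal the same $b^j$. These maxima are interior and non-degenerate. Indeed, a null direction of the Hessian fixes the vertex marginals by (A2), and then fixes each $b_e$ by strict convexity of KL.

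**Lemma 1.** *Draw $(H,x)$ with probability proportional to $\mathbb P(H)\,\mathrm{wt}(x)$. There are $\omega_1,\dots,\omega_k>0$ such that the following holds along a sequence $M\to\infty$. The spins on the stars of any fixed number of lifts of $v$ converge in law to a mixture: choose $j$ with probability $\omega_j$, then draw the stars independently from*

$$(s,(t_e)_{e\ni v})\mapsto\prod_{e=vv'}K_v(s,t_e)\,\nu_{v'}^j(t_e).$$

*Proof.* The polytope of types has dimension $D=|V|(q-1)+|E|(q-1)^2$. Near a maximum, Stirling's formula shows that (3) is $\Theta(M^{-D/2})e^{M\Phi(b)}$. The types lie on a translate of a fixed rank-$D$ lattice scaled by $1/M$. So a small neighbourhood of each maximum contributes $\Theta(1)$, while types bounded away from all maxima contribute $e^{-\Omega(M)}$. Pass to a subsequence on which the relative contributions converge.

Given the type, the centre spins are sampled without replacement from the counts $Mb_v$. The leaf spins are then sampled without replacement from the counts $Mb_e$, independently over $e$. As $M\to\infty$ this becomes independent sampling, and (1) gives the stated law. ∎

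**Lemma 2** (cf. [3, 9]). *For the interaction $K\otimes K$, the maximum of $\Psi$ is $1$, and it is attained only at products of two phases.*

*Proof.* Let $p=d/(d-1)$. For non-zero $\nu\ge0$ we have $\|K\nu\|_d\le\|\nu\|_p$, with equality only for multiples of some $\nu_R^j$. For a non-zero matrix $N\ge0$ put $Q=NK^\top$. With entrywise norms,

$$\|KQ\|_d\le\Big(\sum_t\|Q_{\cdot t}\|_p^d\Big)^{1/d}\le\Big(\sum_s\|Q_{s\cdot}\|_d^p\Big)^{1/p}\le\|N\|_p.$$

The middle step is Minkowski's inequality with exponent $d/p>1$. If equality holds throughout, the rows of $Q$ are proportional and each row of $N$ is a multiple of some $\nu_R^j$. Then $j$ is the same for all non-zero rows, and equality in the first step gives $N\propto\nu_R^i(\nu_R^j)^\top$. ∎

Let $\Omega_j$ be the set of configurations whose empirical law on $L$ lies in a small fixed closed ball around $\pi_L^j$. Choose the balls disjoint. Write $x_e$ for the pair of spins on $e$, and $b^j(\psi)$ for the mean of $\psi$ under $b^j$.

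**Lemma 3.** *For each $\eta>0$ there is $c_1>0$ such that whp $\mathbb G_n$ has the following properties.*

1. *$Z\le e^{n^{2/3}}$, each $\mathrm{wt}(\Omega_j)\ge e^{-n^{2/3}}$, and the weight outside $\bigcup_j\Omega_j$ is at most $e^{-c_1n}$.*
2. *For every $j$ and all functions $\psi_e:[q]^2\to[-1,1]$,*
$$\mathrm{wt}\Big\{x\in\Omega_j:\sum_e\big(\psi_e(x_e)-b^j(\psi_e)\big)\ge\eta dn\Big\}\le e^{-c_1n}.$$

*Proof.* We may drop the conditioning on simplicity. The graph is then a random $n$-cover of two vertices joined by $d$ edges. The upper bounds in part 1 follow from (3) and Markov's inequality.

We have $\mathbb E\,\mathrm{wt}(\Omega_j)=\Theta(1)$, and $\mathbb EZ^2\le n^{O(1)}$ by (3) and Lemma 2. By Paley–Zygmund, $\mathrm{wt}(\Omega_j)=\Omega(1)$ with probability at least $n^{-O(1)}$. Switching two edges of a matching changes $\log\mathrm{wt}(\Omega_j)$ by $O(1)$. Azuma's inequality now gives the lower bound.

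For part 2, let $T(x)=(\mathbf 1[x_e=(s,t)]-b^j(s,t))_{e,s,t}$. The overlap $\langle T(x),T(x')\rangle/(dn)$ is at most $2$. It is a continuous function of the type of $(x,x')$ and vanishes at $b^j\otimes b^j$. By (3) and Lemma 2, there is $c_0>0$ such that whp the pairs in $\Omega_j^2$ with overlap at least $\eta^2/(2q^2)$ have total weight at most $e^{-c_0n}$. This event does not involve $\psi$.

Let $A$ be the set in part 2, assumed non-empty. Draw $x,x'$ independently from $\mathrm{wt}$ conditioned on $A$. By Cauchy–Schwarz, the mean overlap is $\|\mathbb ET(x)\|_2^2/(dn)\ge\eta^2/q^2$. So the overlap is at least $\eta^2/(2q^2)$ with probability at least $\eta^2/(4q^2)$. Hence $\mathrm{wt}(A)^2\le4q^2\eta^{-2}e^{-c_0n}$. ∎

## B Proof of Theorem 1

We start with an elementary fact. Write $t^a=\prod_lt_l^{a_l}$, with $0^0=1$.

**Lemma 4.** *Let $t^1,\dots,t^k\in\mathbb C^m$ and $\omega_j>0$ satisfy $\sum_j\omega_j(t^j)^a\ge0$ for all $a\in\mathbb N^m$. For every real vector $a\ge0$, the maximum of $|t^j|^a$ over $j$ is attained at an entrywise non-negative vector $t^i$.*

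*Proof.* It suffices to treat integer $a$. Rational $a$ follows by scaling. Real $a$ follows by rational approximation with the same support, since there are finitely many indices.

Call a non-empty $J\subseteq[k]$ *admissible* if the moment inequalities hold with the sum restricted to $J$. If $J$ is admissible, so is the subset $J'$ on which $|t^j|^a$ takes its largest value $\lambda$. For $\lambda=0$ this is trivial. Otherwise, Dirichlet's theorem gives integers $N\to\infty$ with $((t^j)^a/\lambda)^N\to1$ for all $j\in J'$. Divide the inequality for the exponent $Na+a'$ by $\lambda^N$ and pass to the limit.

Apply this to $[k]$ with the given $a$, and then with each coordinate vector in turn. We obtain an admissible set $J$ of maximizers on which the vector $|t^j|$ is constant. Delete its zero coordinates, and put $z^j=t^j/|t^j|$ and $g(a')=\sum_{j\in J}\omega_j(z^j)^{a'}$.

The function $g$ is non-negative and bounded. Over growing boxes of exponents, the average of $|g|^2$ tends to $\sum_{z^j=z^l}\omega_j\omega_l>0$. So the average of $g$ has a positive limit. That limit is the total weight of the $j\in J$ with $z^j=(1,\dots,1)$. ∎

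**Step 1: the messages have non-negative moments.** Fix a vertex $v$ and omit it from subscripts. For $y=(y_e)_{e\ni v}$ define

$$t^j(y)=\prod_{e\ni v}\beta_e^j(y_e),\qquad B^j(y)=f(y)\,t^j(y).$$

By (2), any vectors $\tau_e$ satisfy

$$\Big\langle u_{v,e_0}(y_{e_0}),\prod_{e\ne e_0}K_v\tau_e\Big\rangle=\sum_{(y_e)_{e\ne e_0}}f(y)\prod_{e=vv'\ne e_0}\langle u_{v',e}(y_e),\tau_e\rangle.\tag{4}$$

Together with (1) and (2), this gives

$$\alpha_{e_0}^j(y_{e_0})=\sum_{(y_e)_{e\ne e_0}}f(y)\prod_{e\ne e_0}\beta_e^j(y_e),\qquad\sum_{y_e}\alpha_e^i(y_e)\beta_e^j(y_e)\in\{\rho_{ij},\rho_{ji}\}.\tag{5}$$

Thus $B^j$ has total mass $1$ and marginals $B_e^j$.

Take any tuples $y^{(1)},\dots,y^{(N)}$ of labels at $v$. In a cover $H$, delete $N$ lifts of $v$; they are pairwise non-adjacent. At the neighbour of the $l$-th lift along $e=vv'$, attach the unary factor $u_{v',e}(y_e^{(l)})$. The resulting partition function is non-negative, because expanding the remaining edges by (2) writes it as a sum of products of values of the transformed factors.

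The same partition function equals $\sum_x\mathrm{wt}(x)\prod_l\psi_l$ on the whole of $H$, where $\psi_l$ is the following function of the leaf spins $(t_e)$ of the $l$-th star:

$$\psi_l=\frac{\prod_eu_{v',e}(y_e^{(l)})(t_e)}{\sum_s\prod_eK_v(s,t_e)}.$$

Under the star law of phase $j$, the mean of $\psi_l$ is $t^j(y^{(l)})$. Averaging over $H$ and applying Lemma 1 gives

$$\sum_j\omega_j\prod_{l=1}^Nt^j(y^{(l)})\ge0.$$

So Lemma 4 applies to the vectors $t^j$.

**Step 2: positive phases are far apart.** Call phase $i$ *positive at $v$* if $t^i\ge0$. Since $t^i$ is a non-zero product tensor, each $\beta_e^i$ then has constant argument on its support. By (5) and $f\geq0$, so does each $\alpha_e^i$. Hence $\sum|\alpha_e^i||\beta_e^l|=|\sum\alpha_e^i\beta_e^l|$ for positive phases $i,l$. If they are distinct, Cauchy–Schwarz and (5) give

$$1-\|B_e^i-B_e^l\|_{\rm TV}\le\sum_{y_e}\sqrt{|\alpha_e^i\beta_e^l|\,|\alpha_e^l\beta_e^i|}\le\sqrt{\rho_{il}\rho_{li}}\le\rho.\tag{6}$$

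**Step 3: every phase is dominated by a positive one.** We claim that for each $j$ there is a phase $i$, positive at $v$, with

$$B^j=B^i\quad\text{and}\quad|t^j|\le t^i.\tag{7}$$

Fix $y^0$ with $t^j(y^0)\ne0$, and apply Lemma 4 with $a=|B^j|+\epsilon\mathbf 1_{y^0}$. A single positive phase $i$ works for a sequence $\epsilon\downarrow0$. It is non-zero on the support of $a$, and

$$\sum_{B^j(y)\ne0}|B^j(y)|\log\frac{t^i(y)}{|t^j(y)|}+\epsilon\log\frac{t^i(y^0)}{|t^j(y^0)|}\ge0.\tag{8}$$

Letting $\epsilon\to0$ shows that the first sum is non-negative. By $\log z\le z-1$, it is at most

$$\sum_{B^j(y)\ne0}B^i(y)-\sum_y|B^j(y)|\le1-1=0.$$

So equality holds throughout. This gives $|B^j|=B^i$ and $\sum|B^j|=1=\sum B^j$, whence $B^j=B^i$. Now (8) yields $t^i(y^0)\ge|t^j(y^0)|$. By (6), only one positive phase has the belief $B^j$, so $i$ does not depend on $y^0$. This proves (7).

Part 1 follows. By (6) and (7), two phases either have the same belief at $v$, or are at distance at least $1-\rho$ on every edge at $v$. Connectivity gives part 2.

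We also need domination on single edges. Pick $y^*$ with $B^i(y^*)>0$, and put $s_e=|\beta_e^j(y_e^*)/\beta_e^i(y_e^*)|$, so that $\prod_es_e=1$. Varying one coordinate of $y^*$ in (7) gives $|\beta_e^j|\le s_e|\beta_e^i|$. The first identity in (5) then gives $|\alpha_e^j|\le s_e^{-1}|\alpha_e^i|$. The second shows that both $s_e$ and $s_e^{-1}$ are at least $\min_{l,l'}\rho_{ll'}$. So, with $C_0=1/\min_{l,l'}\rho_{ll'}$,

$$|\alpha_e^j|\le C_0|\alpha_e^i|,\qquad|\beta_e^j|\le C_0|\beta_e^i|.\tag{9}$$

**Step 4: the gauge is bounded.** Let $\mathcal T_L^0=\{\nu_L^j\}_j$. Let $\mathcal T_L^{r+1}$ consist of all products of $d-1$ vectors from $K\mathcal T_R^r$, and define $\mathcal T_R^r$ symmetrically. By (1), these finite sets increase with $r$. Their spans stabilize at subspaces $\mathcal V_L$ and $\mathcal V_R$.

Put $\mu=\mu_L^1$. Then $\mathcal V_L\supseteq\mu^{d-2}K\mathcal V_R$, so $\dim\mathcal V_L\ge\dim\mathcal V_R$. By symmetry the dimensions are equal, and the inclusion is an equality. Since $d\ge3$, it follows that $(K\mathcal V_R)/\mu$ is closed under products. It contains the constants and the functions $\mu_L^j/\mu$, which separate points by (A3). It is therefore all of $\mathbb R^q$. So for some $r_0=r_0(K,d)$, both $\mathcal T_L^{r_0}$ and $\mathcal T_R^{r_0}$ span $\mathbb R^q$.

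We claim that for all $v$, $e\ni v$ and $\tau\in\mathcal T_v^r$, there is $\tau^+\in\mathcal T_v^r$ such that $y\mapsto\langle u_{v,e}(y),\tau^+\rangle$ has constant argument on its support and

$$|\langle u_{v,e}(y),\tau\rangle|\le C_r|\langle u_{v,e}(y),\tau^+\rangle|\quad\text{for all }y.$$

For $r=0$ this is (9). The induction step, with $C_{r+1}=C_r^{d-1}$, follows from (4) and $f_v\ge0$ on replacing each $\tau_e$ by $\tau_e^+$. For $\tau\in\mathcal T_v^{r_0}$ and $\sigma\in\mathcal T_{v'}^{r_0}$ we obtain

$$\sum_y|\langle u_{v,e}(y),\tau\rangle|\,|\langle u_{v',e}(y),\sigma\rangle|\le C_{r_0}^2\,\langle\tau^+,K_v\sigma^+\rangle.$$

The right side is bounded in terms of $K$ and $d$. Since the $\tau$'s and $\sigma$'s span, part 3 follows.

**Step 5: merged phases have full support.** Suppose all phases are merged. By (6) and (7), each vertex then has exactly one positive phase, and it dominates all phases in (9). Discard every label for which one of the two vectors is zero. This preserves (2) and all the conclusions so far.

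Let $N_{v,e}$ be the set of labels at which $\alpha_{v,e}^j$ vanishes for all $j$. We show by induction on $r$ that $y\in N_{v,e}$ implies $\langle u_{v,e}(y),\tau\rangle=0$ for all $\tau\in\mathcal T_v^r$. The case $r=0$ is the definition.

For the positive phase $i$ at $v$, the first sum in (5) has no cancellation. So if $y\in N_{v,e}$, each of its terms has $f_v=0$, or has $\beta_{v,e'}^i(y_{e'})=0$ for some other edge $e'=vv'$. In the latter case $y_{e'}\in N_{v',e'}$ by (9). By the induction hypothesis, every term of (4) vanishes, which completes the induction.

Taking $r=r_0$ gives $u_{v,e}(y)=0$, so all the sets $N_{v,e}$ are empty. By (9), $\alpha_{v,e}^i$ and $\beta_{v,e}^i$ vanish nowhere. Since $B_e^j=B_e^i$, the same holds for every phase.

**Step 6: the symmetry.** Fix $j$ and put $r_{v,e}=\beta_{v,e}^j/\beta_{v,e}^1$. Equality of the beliefs at vertices and on edges means

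$$f_v(y)\prod_{e\ni v}r_{v,e}(y_e)=f_v(y),\qquad r_{v,e}\,r_{v',e}=1.\tag{10}$$

Define the matrix $R_{v,e}$ by

$$R_{v,e}K_v=\sum_yr_{v,e}(y)\,u_{v,e}(y)u_{v',e}(y)^\top.$$

Applying this to $\nu_{v'}^1$ gives $R_{v,e}\mu_v^1=\mu_v^j$.

Fix $v$, number its edges $1,\dots,d$, and write $[a_1,\dots,a_d]=\sum_s\prod_ea_e(s)$. Write each $a_e$ as $K_v\tau_e$ and expand by (2). Then (10) gives

$$r_1(y)[u_1(y),R_2a_2,\dots,R_da_d]=[u_1(y),a_2,\dots,a_d],\qquad[R_1a_1,\dots,R_da_d]=[a_1,\dots,a_d].$$

The second identity shows that every $R_e$ is invertible. Comparing the two shows that $R_1u_1(y)=r_1(y)u_1(y)$, and likewise on the other edges. The vectors $u_{v,e}(y)$ span $\mathbb C^q$, because $K$ is invertible. So the matrices $R_{v,e}$ obtained from different $j$ commute. Also, (2) and (10) give $R_{v,e}K_vR_{v',e}^\top=K_v$.

It remains to see that $R_e$ is a permutation matrix. Let $P_ea=R_e(\mu_v^1a)/\mu_v^j$, and let $\mathbb E_j$ denote the mean under $\pi_v^j$. Then $P_e1=1$ and

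$$\mathbb E_j\prod_eP_ea_e=\mathbb E_1\prod_ea_e.$$

Setting all but two arguments to $1$ gives $\mathbb E_j[P_ea\cdot P_{e'}a']=\mathbb E_1[aa']$ for $e\ne e'$. As $d\ge3$, all the $P_e$ equal a single map $P$. With three arguments,

$$\mathbb E_j[Pa\cdot Pa'\cdot Pa'']=\mathbb E_1[aa'a'']=\mathbb E_j[P(aa')\cdot Pa''].$$

So $P$ is an algebra automorphism of $\mathbb C^q$, that is, a permutation matrix. From $\mathbb E_jPa=\mathbb E_1a$ we get $\pi_v^j=P\pi_v^1$, and hence $R_e=P$.

On any one edge, the pairs $(R_{v,e},R_{v',e})$ for $j=1,\dots,k$ are therefore commuting symmetries, and the $j$-th takes phase $1$ to phase $j$. They generate the required abelian group. For a real gauge their eigenvalues $r_{v,e}(y)$ are real, so each has order at most $2$. ∎

## C Proof of Theorem 2

The graph is connected whp. By Theorem 1, any gauge under consideration leaves some phases $i,l$ unmerged. We construct a statistic of the labels that separates them, and show that its intermediate values are exponentially rare.

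**The statistic.** Let $A_e=\{y:B_e^i(y)>B_e^l(y)\}$ and $s_e^j=B_e^j(A_e)\in[0,1]$. Then $s_e^i-s_e^l\ge1-\rho$. For $e=vv'$ with $v\in L$, put

$$\varphi_e(s,t)=\frac1{K(s,t)}\sum_{y\in A_e}u_{v,e}(y)(s)\,u_{v',e}(y)(t).$$

We have $b^j(\varphi_e)=s_e^j$. By part 3 of Theorem 1, $|\varphi_e|\le\Lambda$ for some $\Lambda=\Lambda(K,d)\ge1$. Set

$$\Delta=\frac{1-\rho}{8k},\qquad\epsilon=\frac{\Delta^2}8,\qquad\eta=\frac\epsilon{4\Lambda},$$

and assume the event of Lemma 3 for this $\eta$.

Form $N=\lfloor dn/m\rfloor$ disjoint blocks of $m$ edges. Take the constant $m$ so large that, for large $n$,

$$(k4^N+1)(1+2\Lambda)^N\le e^{c_1n/2}.\tag{11}$$

Let $X(y)$ be the fraction of edges in the blocks with $y_e\in A_e$. Let $\varphi_I(x)$ and $s_I^j$ be the averages of $\varphi_e(x_e)$ and $s_e^j$ over a block $I$, and let $s^j$ be the average of $s_I^j$ over all blocks. Since $s^i-s^l\ge8k\Delta$, there is a point $z$ at distance at least $4\Delta$ from every $s^j$, with some $s^j$ on each side of it.

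Call $x\in\Omega_j$ *good* if $\sum_I|\varphi_I(x)-s_I^j|\le\epsilon N$. Call all other configurations, including those outside $\bigcup_j\Omega_j$, *bad*. Apply Lemma 3 to

$$\psi_e=\frac{\pm\mathrm{Re}\,\varphi_e\pm\mathrm{Im}\,\varphi_e}{2\Lambda},$$

with signs constant on each block and $\psi_e=0$ outside the blocks. A union bound over the signs shows that the bad configurations have weight at most $(k4^N+1)e^{-c_1n}$.

**Subsampling.** The $\varphi_e$ are complex, so we inspect only $N$ labels in order to limit cancellation. Pick one uniform edge $e$ in each block $I$. Let $\xi_I=\mathbf 1[y_e\in A_e]$, and let $\tilde X$ be the average of the $\xi_I$. Hoeffding's inequality gives

$$\mathbb P\big(|\tilde X-X|>\Delta\mid y\big)\le2e^{-2\Delta^2N}.\tag{12}$$

Without defects, (2) shows that the total weight of an outcome $\xi$ is $\sum_x\mathrm{wt}(x)Q_x(\xi)$, where

$$Q_x(\xi)=\prod_I\varphi_I(x)^{\xi_I}\big(1-\varphi_I(x)\big)^{1-\xi_I}.$$

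This is a complex measure of total mass $1$ and total variation at most $(1+2\Lambda)^N$. By (11), bad configurations contribute total variation at most $e^{-c_1n/2}$.

Suppose that the errors $\epsilon_I=|\varphi_I(x)-s_I^j|$ sum to at most $2\epsilon N$. Then $|Q_x|$ is dominated by the product measure with weights $s_I^j+\epsilon_I$ and $1-s_I^j+\epsilon_I$. That measure has mass at most $e^{4\epsilon N}$. After normalization, it gives $\tilde X$ a mean within $2\epsilon\le\Delta$ of $s^j$. Hence

$$|Q_x|\big(|\tilde X-s^j|\ge2\Delta\big)\le2e^{4\epsilon N-2\Delta^2N}\le2e^{-\Delta^2N}.\tag{13}$$

Choose $c_2>0$ so that $2Ze^{-\Delta^2N}+e^{-c_1n/2}\le e^{-c_2n}$ for large $n$.

**Both sides are heavy.** By (13), the defect-free weight of $\{\tilde X<z-2\Delta\}$ is within $e^{-c_2n}$ of the weight of the good configurations in phases with $s^j<z$. By Lemma 3 and (12), for large $n$,

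$$W(X<z-\Delta)\ge\tfrac12e^{-n^{2/3}}.$$

The same bound holds for $W(X>z+\Delta)$.

**The middle is light.** Fix a defect pattern $(S,y_S)$, and let $\gamma$ be its term in the activity. Summing over the other labels gives a sum over spins on $V\setminus S$. Extend these spins to $S$ by a fixed state. The modulus of the weight of $x$ is then at most $\gamma K_{\min}^{-d|S|}\mathrm{wt}(x)$, where $K_{\min}\le1$ is the least entry of $K$.

The measure $Q_x$ changes only in that $\varphi_e$ becomes the constant $\mathbf 1[y_e\in A_e]$ on edges meeting $S$. This adds at most $d\delta n(\Lambda+1)/m$ to $\sum_I\epsilon_I$, which is below $\epsilon N$ for small $\delta$. So (13) still holds for good $x$, and the bound for bad $x$ is unchanged.

Sum over patterns. By (12), $|X-z|\le\Delta$ implies $|\tilde X-z|\le2\Delta$ with probability at least $1/2$. Therefore

$$W(|X-z|\le\Delta)\le2e^{\delta n}K_{\min}^{-d\delta n}e^{-c_2n}\le e^{-c_2n/2}$$

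for small $\delta$ and large $n$.

**Conclusion.** For $\delta<\Delta$, a $\delta$-local step cannot jump over the interval $[z-\Delta,z+\Delta]$. One of the two sides has stationary probability at most $1/2$. The stationary flow out of it is at most the probability of the middle. The bottleneck bound [14, Theorem 7.4], which does not require reversibility, gives

$$t_{\rm mix}\ge\tfrac18e^{c_2n/2-n^{2/3}}.$$

No constant, and no event required of the graph, depended on the gauge. ∎

## D Proof of Theorem 3

**Part (a).** A rank-one $K$ has only one phase, so $K$ is invertible. Two distinct phases on two states satisfy (A3). An invertible $2\times2$ matrix has no symmetry that flips only one side, and flipping both sides is a symmetry exactly in the zero-field case. Outside that case $\mathrm{Aut}(K)$ is trivial, and Theorem 2 applies.

In the zero-field case, flipping $R$ if necessary makes the model ferromagnetic. The Hadamard gauge gives the even-subgraph model. Its worm chain has polynomial mixing time on every connected graph [7].

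**Part (b), obstructed case.** For $K=I$ we have

$$\Psi=\sum_s(\pi_L(s)\pi_R(s))^{1-1/d}\le\sum_s\sqrt{\pi_L(s)\pi_R(s)}\le1,$$

with equality only at equal point masses. So for small $\varepsilon_0$, every phase is close to a pair of equal point masses. By transitivity, each state has a phase close to it, which gives (A3). Condition (A1) is clear. The matrix defining $\theta_j$ has entries $\pi_L^j(s)^{1/2-1/d}K(s,t)\pi_R^j(t)^{1/2-1/d}$. It is close to a rank-one matrix, which gives (A2).

The diagonal entries of $K$ are its largest, so every symmetry has $P=P'$. A group transitive on the phases is thus transitive on the states. A transitive abelian permutation group is regular, so such a group would give $K(s,t)=\kappa(s-t)$. If $K$ has no such form, Theorem 2 applies.

**Part (b), curable case.** Use the Fourier gauge

$$K(s,t)=\sum_\chi\hat\kappa(\chi)\chi(s)\overline{\chi(t)}.$$

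The coefficients are real because $K$ is symmetric. The ratio $w=\hat\kappa/\max\hat\kappa$ takes values in $[1-\varepsilon,1]$, where $\varepsilon\to0$ as $\varepsilon_0\to0$.

Write the character group additively and orient the edges from $L$ to $R$. The gauge is non-negative. Its distribution is proportional to $W(a)=\prod_ew(a_e)$ on the set $\mathcal F$ of *flows*, the labelings with zero divergence at every vertex.

Let $\mathcal W$ be the set of labelings with non-zero divergence at no more than two vertices, with the same weights $W$. This is a defect ensemble of activity $O(n^2)$. The worm chain is the lazy Metropolis chain on $\mathcal W$ that proposes adding a uniform group element to a uniform edge. Each allowed move has probability $\Omega(1/n)$, and each state has stationary probability at least $e^{-O(n)}$. It therefore suffices to prove, for every real function $F$ on $\mathcal W$,

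$$\sum_{a\in\mathcal W}W(a)(F(a)-\bar F)^2\le n^{O(1)}\mathcal D(F),\qquad\mathcal D(F)=\sum_{a\sim a'}W(a)(F(a)-F(a'))^2.\tag{14}$$

Here $\bar F$ is the weighted mean of $F$ on $\mathcal F$, and $a\sim a'$ ranges over ordered pairs in $\mathcal W$ that differ on one edge.

Given $a$, *pin* each edge independently with probability $1-(1-\varepsilon)/w(a_e)\le\varepsilon$. Let $D$ be the pinned set. The joint weight

$$W(a)\,\mathbb P(D\mid a)=(1-\varepsilon)^{|E\setminus D|}\prod_{e\in D}(w(a_e)-1+\varepsilon)\tag{15}$$

depends on $a$ only through its restriction $a_D$.

*Step 1: an auxiliary chain.* On $\mathcal F$, draw $D$ and then resample $a$ uniformly among the flows that agree with it on $D$. By (15), this chain is reversible for $W$. We show that it mixes in $O(\log n)$ steps by tracing disagreements backwards in time, in the spirit of [15].

Run two copies, using the same uniform variables for the pinning decisions. Let $C_t$ be the set of edges whose variable at time $t$ is at most $\varepsilon$, so that all pins at time $t$ lie in $C_t$. Condition on these variables, and put $C=C_t\cup C_{t+1}$. The restriction of the new flow to $C$ is uniform, subject to the pins and to zero net flow out of each component of $G-C$.

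If no component of $G-C$ has more than $n$ vertices, expansion gives $|C|\ge hn$. This has probability at most $2^{dn}(2\varepsilon)^{hn}\le e^{-n}$ for small $\varepsilon$. Otherwise, the constraint of the giant component follows from the other constraints.

Let $U$ range over the connected components of the subgraph of $G$ induced outside the giant component. Each has $|U|<n$ and $\partial U\subseteq C$. For each $U$, group the edges of $C$ meeting $U$ into a cluster. Let every remaining edge of $C$ be a cluster of its own. The new values are independent across clusters, and their law on a cluster depends only on the pins in it. Couple the two copies identically on every cluster where their pins agree.

Suppose the giant component exists at all times up to $T$. A disagreement on $C_T$ then requires edges $e_t\in C_t$, $0\le t\le T$, such that for each $t<T$ one of the following holds:

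- $e_{t+1}=e_t\in C_{t+1}$, which has probability $\varepsilon$;
- both $e_t$ and $e_{t+1}$ meet a connected set $U_t$ with $|U_t|<n$ and $\partial U_t\subseteq C_t\cup C_{t+1}$, which has probability at most $(2\varepsilon)^{h|U_t|}$.

For a fixed choice of edges and sets, the events at times of equal parity are independent. So their joint probability is at most the product of the square roots of these bounds. At most $(3d)^s$ connected sets of size $s$ contain a given vertex. Summing over the choices at one time gives at most

$$\sqrt\varepsilon+\sum_{s\ge1}2(3d)^s\,ds\,(2\varepsilon)^{hs/2}\le\tfrac12$$

for small $\varepsilon$. If there is no disagreement on $C_T$, the copies can be made equal at the next step. So they coalesce by time $T+1$ except with probability $dn2^{-T}+Te^{-n}$.

The relaxation time is therefore $O(\log n)$, that is,

$$\mathrm{Var}_{\mathcal F}(F)\le O(\log n)\,\mathbb E\,\mathrm{Var}(F\mid D,a_D).\tag{16}$$

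*Step 2: comparison with the worm chain.* A *push* sends a group element along a simple path or cycle, one edge at a time. Suppose that for each $D$ we specify at most $m$ pushes in $G-D$. For a push $\sigma$, consider the $a$ for which all intermediate states lie in $\mathcal W$. Summing over these,

$$\sum_{D,\sigma,a}W(a)\,\mathbb P(D\mid a)\,(F(a)-F(\sigma a))^2\le2nm\,\mathcal D(F).\tag{17}$$

To see this, apply Cauchy–Schwarz along the at most $2n$ steps of the push. By (15), replacing $a$ by an intermediate state preserves the joint weight. The steps of one push use distinct edges, and $\sum_D\mathbb P(D\mid a)=1$.

Given $(D,a_D)$, a flow is uniform on a coset of the cycle group of $G-D$. Its coordinates along the fundamental cycles of a spanning forest are independent. Apply the Efron–Stein inequality to these coordinates, then (16), and then (17) with $m=qdn$. This gives

$$\sum_{a\in\mathcal F}W(a)(F(a)-\bar F)^2\le n^{O(1)}\mathcal D(F).\tag{18}$$

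Finally, let $a\in\mathcal W\setminus\mathcal F$. It has two defects, with opposite divergences. They are disconnected in $G-D$ with probability at most $2\sum_{s\ge1}(3d)^s\varepsilon^{hs}\le1/2$. When they are connected, a push along a path fixed by $D$ and the two vertices turns $a$ into a flow $\sigma a$. There are at most $4qn^2$ such pushes for each $D$, and each is injective. Now use

$$(F(a)-\bar F)^2\le2(F(a)-F(\sigma a))^2+2(F(\sigma a)-\bar F)^2.$$

Multiply by $W(a)\mathbb P(D\mid a)$ and sum over the pairs $(a,D)$ in which the defects are connected. The first term is controlled by (17), and the second by (15) and (18). This proves (14). ∎
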